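# ANY CONVEX ANALYTIC INSPECTION THAT PASSES THE TRUTH IS MANIPULABLE WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each day a forecaster announces a distribution over a finite set of states. An inspector draws a test at random and applies it to the infinite record of predictions and states. Assume that rejection is an analytic (for instance, Borel) event and that, at every sequence of states, the prediction sequences accepted by each test form a convex set. We show that if the truth is always rejected with probability at most $\alpha$, then for every $\varepsilon>0$ some **deterministic** forecast is rejected with probability at most $2\alpha+\varepsilon$ at every sequence of states. The factor 2 is optimal, and when $\alpha=0$ one can take $\varepsilon=0$. Lehrer's (2001) theorem on mixed calibration tests is a special case. His conjecture that every Type I-error free set of calibration tests is manipulable follows for all analytic sets. In fact, such a set is Type I-error free if and only if the forecasts that manipulate it are dense in total variation.

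## 1. Introduction

A forecaster who knows nothing about the process he predicts may still build a flawless record. Lehrer (2001) proved this for mixed calibration tests. In such a test the inspector draws a checking rule, which names the event to be examined after each history, and compares the predictions of these events with their empirical frequency. For every distribution of the rule there is a deterministic forecast that, at each sequence of states, passes almost every rule. In particular, countably many rules can be passed at once. Lehrer conjectured that the same holds for every set of rules that is Type I-error free, that is, for every set that the true forecast passes in its entirety with probability one.

Later work enlarged the class of manipulable tests in two ways. The first lets the forecaster randomize, as in Foster and Vohra (1998); see Sandroni, Smorodinsky and Vohra (2003), Sandroni (2003) and Vovk and Shafer (2005). Shmaya (2008) showed that a randomizing forecaster can manipulate every Borel test of the record that passes the truth. Olszewski and Sandroni (2009, Proposition 4) allowed the test to be drawn at random. Randomization cannot be dropped from these results (Oakes (1985)). The second way keeps the forecast deterministic and assumes that the inspector's checks or bets are continuous, or semicontinuous, in the current prediction; see Levin (1976), Kakade and Foster (2004), Vovk, Takemura and Shafer (2005) and Foster and Hart (2021).

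The main result of this paper needs neither randomization nor continuity. Of the structure of a calibration test it keeps only convexity: if two sequences of predictions pass at a given sequence of states, then so does their average. The state space is finite, and rejection is an analytic event. If such an inspection has Type I error at most $\alpha$, then a deterministic forecast holds the probability of rejection to $2\alpha+\varepsilon$ at every sequence of states, and to zero if $\alpha=0$. The factor 2 cannot be lowered.

Applied to calibration, the result proves Lehrer's conjecture for every analytic set of checking rules, pure or mixed. It also gives a characterization. An analytic set is Type I-error free exactly when every forecast can be approximated in total variation by forecasts that pass the whole set at every sequence.

Some regularity is necessary. Shmaya (2008), following Dekel and Feinberg (2006), used the axiom of choice to construct a non-Borel test that passes the truth and cannot be manipulated. We show that already for coanalytic sets the conjecture fails under the axiom of constructibility and holds under projective determinacy. We also answer Lehrer's question on uncountable minimal sets of rules, and we derive the optimal worst-case rate of convergence in his theorem.

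The proof has two parts. The first replaces the inspection by a betting strategy, and is essentially due to Vovk (2009). In the second, the forecaster surrounds his predictions with a symmetric cloud of imaginary ones and keeps the average wealth of the bettor over the cloud small. By convexity, a test that rejects the center of the cloud must reject at least half of the cloud. To my knowledge, this use of symmetry and convexity is new. Unlike Lehrer's proof, the argument is not constructive in general.

## 2. Forecasts, Checking Rules and Inspections

Let $\Omega$ be a finite set of $m\ge2$ states, two of which are called $a$ and $b$. Let $\Delta$ be the set of distributions over $\Omega$. For $\omega=(\omega_1,\omega_2,\dots)\in\Omega^\infty$ write $\omega^n=(\omega_1,\dots,\omega_n)$.

A *forecast* $\mu$ assigns a prediction $\mu(\cdot|\omega^n)\in\Delta$ to every history. Forecasts are thus deterministic throughout. A forecast induces a distribution over $\Omega^\infty$, also denoted $\mu$, by $\mu(\omega^n)=\prod_{t\le n}\mu(\omega_t|\omega^{t-1})$. Every distribution arises in this way.

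A *record* is a pair $(p,\omega)\in\Delta^\infty\times\Omega^\infty$. Statements about $\mu$ at $\omega$ refer to the record with $p_t=\mu(\cdot|\omega^{t-1})$.

**Definition** (Lehrer (2001)). A *checking rule* $D$ assigns to every history $\omega^{t-1}$ two events $C_t\subseteq U_t\subseteq\Omega$. Given a record, put

$$I_t=\mathbf 1_{\{\omega_t\in U_t\}},\qquad g_t=I_t\big(p_t(U_t)\mathbf 1_{\{\omega_t\in C_t\}}-p_t(C_t)\big),$$

$$T^n=\sum_{t\le n}I_t,\qquad S^n=\sum_{t\le n}g_t,\qquad f^n=S^n/T^n,$$

with $0/0=0$. The record *passes* $D$ if $T^n$ is bounded or $f^n\to0$.

We say that the rule *checks* $C_t$ when $U_t=\Omega$, and that it is *idle* when $U_t=\emptyset$. The set $\mathcal D$ of all rules is a countable product of finite sets, hence compact and metrizable. A *mixed rule* is a Borel distribution over $\mathcal D$. The set of mixed rules carries the weak topology.

**Remark 1.** The counter $T^n$ does not depend on $p$, and $f^n$ is linear in $p$. Hence the sequences $p$ that pass $D$ at $\omega$ form a convex set. Moreover, replacing $p_t$ by $p'_t$ changes $g_t$ by at most $I_t\|p_t-p'_t\|_1$. Hence, if $\|p_t-p'_t\|_1\to0$, the records $(p,\omega)$ and $(p',\omega)$ pass the same rules. Finally, every forecast $\pi$ passes a given rule at $\pi$-almost every $\omega$. A sharper statement is proved in Section 9.

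A subset of a Polish space is *analytic* if it is a continuous image of a Borel subset of a Polish space. It is *coanalytic* if its complement is analytic. Analytic sets are measurable with respect to the completion of any Borel distribution. They are preserved by countable unions and intersections and by Borel images and preimages (see Kechris (1995)).

**Definition.** An *inspection* consists of a Polish space $\Theta$ of tests, a Borel distribution $\lambda$ over $\Theta$, and an analytic set $R\subseteq\Theta\times\Delta^\infty\times\Omega^\infty$. The test $\theta$ *rejects* the record $(p,\omega)$ if $(\theta,p,\omega)\in R$. The probability of rejection is

$$L(p,\omega)=\lambda\{\theta:(\theta,p,\omega)\in R\},$$

and $L(\mu,\omega)$ denotes its value at the record of $\mu$ at $\omega$.

The inspection is *convex* if $\{p:(\theta,p,\omega)\notin R\}$ is convex for all $\theta$ and $\omega$. It is *pure* if $\Theta$ is a singleton. It has *Type I error at most* $\alpha$ if $\int L(\pi,\omega)\,d\pi(\omega)\le\alpha$ for every forecast $\pi$.

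**Remark 2.** For every $c$ the set $\{L>c\}$ is analytic (Kechris (1995), Theorem 29.26). In particular, the last integral is well defined.

## 3. The Main Result

**Theorem 1.** *Consider a convex inspection with Type I error at most $\alpha$.*

*(a) For every $\varepsilon>0$ there is a forecast $\mu$ such that $L(\mu,\omega)\le2\alpha+\varepsilon$ for every $\omega$.*

*(b) If $\alpha=0$, then for every forecast $\pi$ and every $\varepsilon\in(0,1)$ there is a forecast $\mu$ such that $L(\mu,\omega)=0$ for every $\omega$, and $\mu\ge(1-\varepsilon)\pi$ as measures on $\Omega^\infty$.*

In a pure inspection $L$ takes only the values 0 and 1. Part (a) therefore gives the following.

**Corollary 1.** *If a pure convex inspection has Type I error at most $\alpha<\frac12$, then some forecast passes it at every $\omega$.*

**Remark 3.** The constants 2 and $\frac12$ are optimal. Consider the test that rejects when $\omega_1=a$ and $p_1(a)\le\frac12$, and when $\omega_1\ne a$ and $p_1(a)>\frac12$. It is convex, its Type I error is at most $\frac12$, and it rejects every forecast at some $\omega$. Given $\alpha\le\frac12$, let the inspector use this test with probability $2\alpha$ and accept otherwise. The Type I error is then at most $\alpha$, while every forecast has $L(\mu,\omega)=2\alpha$ at some $\omega$.

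We turn to calibration.

**Definition.** Let $\Lambda$ be a set of mixed rules. A record *passes* $\Lambda$ if, for every $\lambda\in\Lambda$, it passes $\lambda$-almost every rule. The set $\Lambda$ is *Type I-error free* if every forecast $\pi$ passes it at $\pi$-almost every $\omega$. A forecast *manipulates* $\Lambda$ if it passes $\Lambda$ at every $\omega$. A set of rules is identified with the corresponding set of point masses.

Thus the inspector may choose $\lambda\in\Lambda$ after seeing the entire record.

**Theorem 2.** *For an analytic set $\Lambda$ of mixed rules, the following are equivalent.*

*(i) $\Lambda$ is Type I-error free.*

*(ii) For every forecast $\pi$ and every $\varepsilon\in(0,1)$, some forecast $\mu\ge(1-\varepsilon)\pi$ manipulates $\Lambda$.*

*(iii) For every forecast $\pi$ and every $\varepsilon\in(0,1)$, some forecast $\mu$ with $\sup_A|\mu(A)-\pi(A)|\le\varepsilon$ manipulates $\Lambda$. Here $A$ ranges over the Borel subsets of $\Omega^\infty$.*

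A singleton $\{\lambda\}$ is Type I-error free by Remark 1 and Fubini's theorem, so Theorem 2 contains the main theorem of Lehrer (2001). Taking $\Lambda$ to consist of point masses gives the conjecture of his Section 10.4 for analytic sets.

**Corollary 2.** *For every analytic Type I-error free set of checking rules, there is a forecast that passes every rule of the set at every $\omega$.*

**Proof of Theorem 2.** Assume (i). The set of triples $(D,p,\omega)$ such that $(p,\omega)$ fails $D$ is Borel. Hence $\lambda\{D:(p,\omega)\text{ fails }D\}$ is a Borel function of $(\lambda,p,\omega)$ (Kechris (1995), Theorem 17.25). The triples with $\lambda\in\Lambda$ at which this function is positive form an analytic set. Its projection, the set of records that fail $\Lambda$, is analytic as well. So $\Lambda$ defines a pure inspection with Type I error zero. This inspection is convex, by Remark 1 and because a union of two $\lambda$-null sets is $\lambda$-null. Theorem 1(b) gives (ii).

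If $\mu\ge(1-\varepsilon)\pi$, then $\pi(A)-\mu(A)\le\varepsilon$ for every $A$. Applying this also to the complement of $A$ gives (iii).

Assume (iii), fix $\pi$ and $\varepsilon$, and take the corresponding $\mu$. The measure $\pi\wedge\mu$ has mass at least $1-\varepsilon$. Let $\chi$ be its normalization. By the theorem of Blackwell and Dubins (1962), if $\chi$ is absolutely continuous with respect to another distribution, then the distance between their predictions tends to zero $\chi$-almost surely. This applies to both $\pi$ and $\mu$. Therefore the event

$$E=\{\omega:\|\pi(\cdot|\omega^n)-\mu(\cdot|\omega^n)\|_1\to0\}$$

has $\chi(E)=1$, and so $\pi(E)\ge(\pi\wedge\mu)(E)\ge1-\varepsilon$. By Remark 1, $\pi$ passes $\Lambda$ at every $\omega\in E$. Since $\varepsilon$ is arbitrary, (i) follows. ∎

The next two sections prepare the proof of Theorem 1, which is given in Section 7.

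## 4. The Inspector as a Gambler

Fix nonempty finite sets $G_1,G_2,\dots$ of strictly positive distributions over $\Omega$. Let $Z=\prod_t(G_t\times\Omega)$ be the compact set of records whose $t$-th prediction lies in $G_t$. A *position* is an initial segment $z^n=(q_1,\omega_1,\dots,q_n,\omega_n)$ of some $z\in Z$. A *grid forecast* is a forecast $\sigma$ whose records all lie in $Z$. For a function $F$ on $Z$, let $E_\sigma F$ be the expectation of $F$ at the record of $\sigma$ when $\omega$ is drawn from $\sigma$.

**Definition.** A *capital process* is a function $K$ from positions to $[0,\infty)$ such that

$$\sum_{i\in\Omega}q(i)K(h,q,i)\le K(h)$$

for every position $h$ of length $n$ and every $q\in G_{n+1}$. It *covers* $F:Z\to[0,1]$ if $\liminf_nK(z^n)\ge F(z)$ for every $z\in Z$.

One may think of $K$ as the wealth of a gambler who bets at the announced odds. Since $K(h,q,i)\le K(h)/q(i)$, a countable sum of capital processes with summable initial values is finite, and is again a capital process.

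**Proposition 1.** *Let $F:Z\to[0,1]$. Suppose that $\{F>c\}$ is analytic for every $c$, and that $E_\sigma F\le\alpha$ for every grid forecast $\sigma$. Then for every $\varepsilon>0$ some capital process $K$ with $K(\emptyset)\le\alpha+\varepsilon$ covers $F$.*

This is a version, for functions and finite grids, of Theorem 1 of Vovk (2009); see also T'Joens and De Bock (2021). The proof follows Vovk's and is included for completeness. Its first step is the game-theoretic zero-one law of Shafer, Vovk and Takemura (2012).

We use Choquet's theorem in the following form (Kechris (1995), Definition 30.1 and Theorem 30.13). Let $\gamma$ be a monotone function from all subsets of a Polish space to $[0,1]$. Suppose that $\gamma$ is continuous along increasing sequences, and that for compact $A$, $\gamma(A)$ is the infimum of $\gamma$ over the open sets containing $A$. Then for analytic $A$, $\gamma(A)$ is the supremum of $\gamma$ over the compact subsets of $A$.

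**Proof.** For an arbitrary $F:Z\to[0,1]$ put

$$W_F(h)=\inf\{K(h):K\text{ covers }F\},\qquad e(F)=W_F(\emptyset).$$

An infimum of capital processes is a capital process, so $W_F$ is one. It is at most 1, and it is monotone in $F$.

*Step 1. There is a capital process $Y_F$ with $Y_F(\emptyset)=1$ that tends to infinity along every $z$ for which $\liminf_nW_F(z^n)<F(z)$.*

Fix rationals $0<r<s<1$ and define a capital process $Y_{r,s}$ in rounds, starting from 1. The process stays constant until a position $h$ with $W_F(h)<r$ is reached. There, choose $K$ covering $F$ with $K(h)=r$, adding a constant if necessary. Continue as $Y_{r,s}(h)K/r$ until $K$ first exceeds $s$. This completes the round, and the next one begins.

Each completed round multiplies the capital by more than $s/r$. If $\liminf_nW_F(z^n)<r<s<F(z)$, then infinitely many rounds are completed along $z$, so $Y_{r,s}$ is unbounded along $z$. Let $Y_{r,s,k}$ be $Y_{r,s}$ frozen when it first reaches $2^k$ or more. Then $\sum_{k\ge1}2^{-k}Y_{r,s,k}$ tends to infinity along such $z$. Let $Y_F$ be an average of these sums over all pairs $(r,s)$, with positive weights.

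*Step 2. If $F_j\uparrow F$, then $e(F_j)\uparrow e(F)$.*

The increasing limit $W=\lim_jW_{F_j}$ is a capital process. Along any $z$, either some $Y_{F_j}$ tends to infinity, or $\liminf_nW(z^n)\ge F_j(z)$ for all $j$. Hence $W+\delta\sum_{j\ge1}2^{-j}Y_{F_j}$ covers $F$ for every $\delta>0$. Its initial value is $\lim_je(F_j)+\delta$.

*Step 3. Let $F$ be upper semicontinuous, and let $F^{(n)}(z)$ be its maximum over the records that begin with $z^n$. Then $e(F)=\inf_ne(F^{(n)})=E_\sigma F$ for some grid forecast $\sigma$.*

Apply backward induction to $F^{(n)}$, averaging over $\omega_t$ according to $q_t$ and then maximizing over $q_t\in G_t$. This gives a capital process that equals $F^{(n)}$ from period $n$ on. Call its initial value $v_n$. The maximizing choices define a grid forecast under which $F^{(n)}$ has expectation $v_n$.

Put $v=\inf_nv_n$. The grid forecasts form a countable product of finite sets, and $F^{(n)}\downarrow F$. So the sets $\{\sigma:E_\sigma F^{(n)}\ge v\}$ are nonempty, compact and decreasing. A common point $\sigma$ satisfies $E_\sigma F\ge v$. Under $\sigma$ every capital process is a nonnegative supermartingale, so $E_\sigma F\le e(F)$ by Fatou's lemma. Altogether,

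$$e(F)\le\inf_ne(F^{(n)})\le v\le E_\sigma F\le e(F).$$

*Step 4. Conclusion.* For $A\subseteq Z\times[0,1]$ put $F_A(z)=\sup\{y:(z,y)\in A\}$, with $\sup\emptyset=0$, and let $\gamma(A)=e(F_A)$. The function $\gamma$ is monotone, and by Step 2 it is continuous along increasing sequences. If $A$ is compact, then $F_A$ is upper semicontinuous. For $\delta>0$ the open set $O=\{(z,y):y<F_A^{(n)}(z)+\delta\}$ contains $A$, and $\gamma(O)\le e(F_A^{(n)})+\delta$. By Step 3, Choquet's theorem applies.

Now let $F$ be as in the proposition. The set $A=\{(z,y):y<F(z)\}$ is the union of the sets $\{F>c\}\times[0,c]$ over rational $c\in[0,1]$. Thus $A$ is analytic, and $F_A=F$. For compact $A'\subseteq A$, Step 3 gives a $\sigma$ with $\gamma(A')=E_\sigma F_{A'}\le E_\sigma F\le\alpha$. Hence $e(F)=\gamma(A)\le\alpha$. ∎

## 5. The Principle of Symmetric Hedging

The gambler of Proposition 1 may react discontinuously to the prediction, and then no single prediction keeps him from gaining. We show that there is always a prediction around which he gains almost nothing on average, whatever state occurs.

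Smoothing the bets and then applying a fixed point theorem is an idea of Kakade and Foster (2004) and Vovk (2007), who use it to produce random forecasts. What we need in addition is that the smoothing be exactly symmetric and fixed in advance. We begin with a standard covering lemma.

**Lemma 1.** *If the sets $A_i$, $i\in\Omega$, cover $\Delta$, then some $x\in\Delta$ lies in the closure of $A_i$ for every $i$ with $x(i)>0$.*

**Proof.** Map $x$ to the set of distributions supported on $\{i:x\in\overline{A_i}\}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. ∎

**Proposition 2.** *For every $\delta\in(0,1)$ there are nonempty finite sets $P\subseteq G$ of strictly positive distributions and a nonempty finite set $B\subseteq[-\delta,\delta]^\Omega$, with $B=-B$ and $P+B\subseteq G$, that have the following property. If $k:G\times\Omega\to[0,\infty)$ satisfies $\sum_iq(i)k(q,i)\le c$ for all $q\in G$, then some $p\in P$ satisfies*

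$$\frac1{|B|}\sum_{u\in B}k(p+u,i)\le(1+\delta)c\qquad\text{for every }i\in\Omega.\tag{1}$$

**Proof.** Write $\Omega=\{1,\dots,m\}$. Choose $0<\eta<\delta/(1+\delta)$, and then positive integers $N$ and $M$ such that

$$\Big(\frac{2N+3}{2N+1}\Big)^{m-1}\le(1+\delta)(1-\eta),\qquad\frac{m(N+2)}M<\frac\eta m.\tag{2}$$

Let $B_j$ be the set of vectors $u$ such that $\sum_iu(i)=0$ and $Mu(i)\in\{-j,\dots,j\}$ for $i<m$. It has $(2j+1)^{m-1}$ elements, and their coordinates are at most $mj/M$ in absolute value.

For $x\in\Delta$ define $\rho(x)$ as follows. Take $(1-\eta)x+\eta(\frac1m,\dots,\frac1m)$, round its first $m-1$ coordinates down to multiples of $1/M$, and adjust the last so that the sum is 1. The rounding moves each coordinate by at most $m/M$. By (2),

$$q(i)>(1-\eta)x(i)\qquad\text{for all }q\in\rho(x)+B_{N+1}\text{ and all }i.\tag{3}$$

In particular, each such $q$ is a strictly positive distribution. Put $P=\rho(\Delta)$, $B=B_N$ and $G=P+B_{N+1}$.

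Suppose that no $p\in P$ satisfies (1). Then the sets

$$A_i=\Big\{x\in\Delta:\sum_{u\in B_N}k(\rho(x)+u,i)>(1+\delta)c\,|B_N|\Big\}$$

cover $\Delta$. Take $x$ from Lemma 1 and let $Q=\rho(x)+B_{N+1}$. If $x(i)>0$, there is $x^i\in A_i$ with $\|x^i-x\|_\infty<1/M$. Then $\rho(x^i)-\rho(x)\in B_1$, so that $\rho(x^i)+B_N\subseteq Q$. Since $k\ge0$, it follows that $\sum_{q\in Q}k(q,i)>(1+\delta)c\,|B_N|$. Multiply by $x(i)$, sum over $i$, and use (3) and then (2):

$$(1+\delta)c\,|B_N|<\sum_{q\in Q}\sum_ix(i)k(q,i)\le\frac{c\,|B_{N+1}|}{1-\eta}\le(1+\delta)c\,|B_N|.$$

This is a contradiction. ∎

## 6. An Illustration of the Forecast

Let $\Omega=\{a,b\}$ and identify a prediction with the probability $q$ of $a$. A gambler holds one unit and trades, at price $q$, a ticket that pays 1 if $a$ occurs. He buys one ticket if $q\le\frac12$ and sells one otherwise. His resulting capital $k(q,i)$ is:

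| | $a$ | $b$ |
|---|---|---|
| $q\le\frac12$ | $2-q$ | $1-q$ |
| $q>\frac12$ | $q$ | $1+q$ |

Against any prediction, one of the states raises his capital to at least $\frac32$. Now average over the 21 predictions $0.490,0.491,\dots,0.510$. The average capital is $21.61/21$ at $a$ and $20.61/21$ at $b$. Both numbers are below $1.03$.

The forecaster announces the center, $\frac12$. The other twenty predictions are never announced, but he keeps an account for each of them. In the next period he averages the bets over all the accounts, finds a new center, and splits every account again.

The gambler may well become rich against the predictions actually announced, and this does no harm. The accounts come in pairs that are mirror images of each other, and the announced sequence is the midpoint of every pair. If a convex test rejected the announced sequence, it would reject a member of every pair. A gambler who covers the test would then be rich in at least half of the accounts, and his average capital could not stay small.

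## 7. The Proof of the Main Result

**Proof of Theorem 1.** Fix $\kappa>1$, to be specified below, and numbers $\delta_t\in(0,1)$ with $\prod_t(1+\delta_t)\le\kappa$. Let $P_t,G_t,B_t$ be the sets that Proposition 2 provides for $\delta_t$. We use the notions of Section 4 with these grids $G_t$. By Remark 2, the restriction of $L$ to $Z$ satisfies the hypotheses of Proposition 1.

Let $\nu$ be the distribution of $u=(u_1,u_2,\dots)$, where the $u_t$ are independent and $u_t$ is uniform on $B_t$. This distribution is invariant under $u\mapsto-u$.

*The forecast.* Given a capital process $K$, we define a forecast $\mu$ recursively, with $t$-th prediction in $P_t$. Suppose that the predictions $p_1,\dots,p_n$ along the history $\omega^n$ have been defined. Put

$$h^n(u)=(p_1+u_1,\omega_1,\dots,p_n+u_n,\omega_n),\qquad\overline K(\omega^n)=\int K(h^n(u))\,d\nu(u).$$

For $q\in G_{n+1}$ let $k(q,i)=\int K(h^n(u),q,i)\,d\nu(u)$. Since $K$ is a capital process, $\sum_iq(i)k(q,i)\le\overline K(\omega^n)$. Let $\mu(\cdot|\omega^n)\in P_{n+1}$ be a prediction given by Proposition 2 for this $k$ and $c=\overline K(\omega^n)$.

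As $u_{n+1}$ is independent of $u_1,\dots,u_n$, the left side of (1) equals $\overline K(\omega^n,i)$. Thus $\overline K(\omega^n,i)\le(1+\delta_{n+1})\overline K(\omega^n)$ for every $i$, and

$$\overline K(\omega^n)\le\kappa K(\emptyset)\qquad\text{for all }\omega\text{ and }n.\tag{4}$$

*The reflection.* Let $(p,\omega)$ be the record of $\mu$ at an arbitrary $\omega$, and let $u\in\prod_tB_t$. The records $(p+u,\omega)$ and $(p-u,\omega)$ lie in $Z$. By convexity, a test that rejects $(p,\omega)$ rejects at least one of them. Hence

$$L(p,\omega)\le L(p+u,\omega)+L(p-u,\omega).\tag{5}$$

Suppose that $K/J$ covers $L$ for some number $J>0$. Then (5) gives

$$J\,L(p,\omega)\le\liminf_n\big[K(h^n(u))+K(h^n(-u))\big]$$

for every $u$. Integrate with respect to $\nu$. Fatou's lemma, the symmetry of $\nu$ and (4) yield

$$J\,L(\mu,\omega)\le2\kappa K(\emptyset).\tag{6}$$

*Part (a).* Choose $\kappa$ so that $2\kappa(\alpha+\kappa-1)\le2\alpha+\varepsilon$. By Proposition 1 some $K$ with $K(\emptyset)\le\alpha+\kappa-1$ covers $L$. Apply (6) with $J=1$.

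*Part (b).* Choose $\kappa$ so that $\kappa^{-2}\ge1-\varepsilon$. For each $j\ge1$, Proposition 1 gives a process $K_j$ that covers $L$, with $K_j(\emptyset)\le2^{-j}(\kappa-1)$. The likelihood ratio

$$K_0(q_1,\omega_1,\dots,q_n,\omega_n)=\frac{\pi(\omega^n)}{\prod_{t\le n}q_t(\omega_t)}$$

is a capital process with initial value 1. Let $\mu$ be the forecast built from $K=\sum_{j\ge0}K_j$, and note that $K(\emptyset)\le\kappa$. The process $K/J$ covers $L$ for every positive integer $J$. By (6), $L(\mu,\omega)=0$ for every $\omega$.

Finally, the $u_t$ are independent and have mean zero. By Jensen's inequality and (4),

$$\frac{\pi(\omega^n)}{\mu(\omega^n)}\le\pi(\omega^n)\prod_{t\le n}\int\frac{d\nu(u)}{p_t(\omega_t)+u_t(\omega_t)}=\int K_0(h^n(u))\,d\nu(u)\le\kappa^2.$$

Thus $\mu\ge(1-\varepsilon)\pi$ on cylinders, and therefore on all Borel sets. ∎

## 8. The Span

Following Lehrer (2001), a rule is in the *span* of a set of rules if every record that passes the set passes the rule. A set is *minimal* if none of its members is in the span of the others. Lehrer asks, in his Section 10.3, whether every forecast fails every uncountable minimal set at some sequence. The next proposition shows that the answer is no. It also shows that the sets of Corollary 2 cannot in general be replaced by a single mixed rule.

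**Proposition 3.** *There is a compact, uncountable, minimal set $\mathcal D^*$ of rules that is Type I-error free, and hence manipulable. For every mixed rule $\lambda$, some forecast manipulates $\{\lambda\}$ but not $\mathcal D^*$.*

**Proof.** Divide time into consecutive stages $j=1,2,\dots$. Stage $j$ consists of $2^j$ blocks of $2^j$ periods each, indexed by the binary words of length $j$. For $s\in\{0,1\}^\infty$ let $J_s$ be the union of the blocks indexed by the initial segments of $s$. The rule $D_s$ checks $\{a\}$ in the periods of $J_s$ and is otherwise idle. The set $\mathcal D^*=\{D_s:s\in\{0,1\}^\infty\}$ is compact and uncountable.

Under the true forecast the variables $\mathbf 1_{\{\omega_t=a\}}-p_t(a)$ are martingale differences bounded by 1. By the maximal form of Azuma's inequality, the probability that a partial sum within some block of stage $j$ exceeds $2^{2j/3}$ in absolute value is at most $2^{j+1}\exp(-2^{j/3}/2)$. These bounds are summable. Hence, almost surely, $|S^n|=O(2^{2j/3})$ uniformly over all $s$ and all $n$ in stage $j$. Since $T^n\ge2^{j-1}$ in stage $j\ge2$, the set $\mathcal D^*$ is Type I-error free.

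Let $\omega^*=(a,a,\dots)$. Let $p^s$ predict $b$ with certainty in the periods of $J_s$, and $a$ with certainty elsewhere. At the record $(p^s,\omega^*)$ every rule has $g_t=0$ for $t\notin J_s$. This record fails $D_s$, for which $f^n\to1$. It passes every other $D_{s'}$, because $J_s\cap J_{s'}$ is finite. So $\mathcal D^*$ is minimal.

Now fix $\lambda$, and compute $I_t$ and $T^t$ at $\omega^*$. Every rule satisfies $\sum_{t\le n}I_t/T^t\le1+\log n$, and stage $j$ ends before period $4^{j+1}$. If $s$ is drawn by fair coin tosses, a period of stage $j$ belongs to $J_s$ with probability $2^{-j}$. Therefore

$$E_s\int\sum_{t\in J_s}\frac{I_t}{T^t}\,d\lambda\le\sum_j2^{-j}\big(1+\log4^{j+1}\big)<\infty.$$

Fix an $s$ for which the integral is finite. Since $|g_t|\le I_t$, Kronecker's lemma shows that $(p^s,\omega^*)$ passes $\lambda$-almost every rule.

Take a forecast that manipulates $\{\lambda\}$ and replace its predictions along $\omega^*$ by $p^s$. At any other sequence only finitely many predictions change. The new forecast thus manipulates $\{\lambda\}$, and it fails $D_s$ at $\omega^*$. ∎

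## 9. The Rate of Convergence

Theorem 1 turns almost sure bounds for the truth into bounds for an ignorant forecaster, provided that they are convex in the predictions. We illustrate this with the law of the iterated logarithm.

**Proposition 4.** *For every mixed rule $\lambda$ there is a forecast such that, at every $\omega$ and for $\lambda$-almost every rule, $T^n\to\infty$ implies*

$$\limsup_n|f^n|\sqrt{\frac{2T^n}{\log\log T^n}}\le1.\tag{7}$$

*There is a mixed rule for which no forecast achieves this with a smaller constant.*

**Proof.** Take $\Theta=\mathcal D$, and let a rule reject a record when $T^n\to\infty$ and (7) fails. This inspection is Borel and convex. By Theorem 1(b) it suffices to show that its Type I error is zero, and the argument for this is classical.

Fix a rule and a true forecast. Given the past and the event $I_t=1$, the variable $g_t$ has mean zero and lies in an interval of length at most 1. By Hoeffding's lemma, $\exp(sS^n-s^2T^n/8)$ is a supermartingale for every real $s$. For $r,y>0$, the maximal inequality with $s=\pm4y/r$ gives

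$$\Pr\big(T^n\le r\text{ and }|S^n|\ge y\text{ for some }n\big)\le2e^{-2y^2/r}.$$

Fix $\beta>1$, and for $k\ge2$ take $r=\beta^k$ and $y^2=\frac12\beta^{k+1}\log k$. The bound becomes $2k^{-\beta}$, which is summable. So, almost surely, for all large $k$ the inequalities $\beta^{k-1}<T^n\le\beta^k$ imply $|S^n|<\beta\sqrt{\frac12T^n\log k}$. When $T^n\to\infty$, the left side of (7) is therefore at most $\beta$. Let $\beta$ decrease to 1.

For the second assertion, let $\xi_1,\xi_2,\dots$ be independent fair signs. In period $t$ the random rule checks $\{a\}$ if $\xi_t=1$ and $\Omega\setminus\{a\}$ otherwise. Then $T^n=n$ and $g_t=\xi_td_t$, where $d_t=\mathbf 1_{\{\omega_t=a\}}-p_t(a)$. Given a forecast, choose $\omega$ recursively so that $|d_t|\ge\frac12$ for all $t$. The $g_t$ are then independent, centered and bounded, and $S^n$ has variance at least $n/4$. By Kolmogorov's law of the iterated logarithm, the left side of (7) is almost surely at least 1. ∎

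## 10. Concluding Remarks and Open Problems

### 10.1 Sets That Are Not Analytic

Corollary 2 cannot be extended to coanalytic sets within the usual axioms of set theory (ZFC), assuming that they are consistent. The construction in parts (a) and (b) below follows the idea of Dekel and Feinberg (2006) and Shmaya (2008), and no novelty is claimed for (a).

**Proposition 5.** *(a) Some Type I-error free set of rules is not manipulable.*

*(b) Under the axiom of constructibility, such a set can be coanalytic.*

*(c) Under projective determinacy, every projective (in particular, every coanalytic) Type I-error free set of rules is manipulable. In ZF with dependent choice and the axiom of determinacy, every Type I-error free set of rules is manipulable.*

**Proof.** For $x\in\Omega^\infty$ and an infinite set $A$ of periods, let $D_{x,A}$ check $\{x_t\}$ after the history $x^{t-1}$ whenever $t\in A$, and be idle after all other histories. These rules are passed at every $\omega\ne x$. At $x$, a forecast $\mu$ passes $D_{x,A}$ for all $A$ if and only if $\mu(x_t|x^{t-1})\to1$. Every atom of $\mu$ has this property. Only countably many sequences have it, since such a sequence eventually follows the unique state of probability above $\frac12$.

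Let $X\subseteq\Omega^\infty$ be uncountable and null for every nonatomic distribution. Such sets exist in ZFC (see Miller (1984)). No forecast manipulates $\mathcal D_X=\{D_{x,A}:x\in X,\ A\text{ infinite}\}$. A forecast $\pi$ can fail $\mathcal D_X$ only at points of $X$ that are not atoms of $\pi$, and these form a $\pi$-null set. This proves (a).

Under constructibility there is an uncountable coanalytic $X$ with no nonempty perfect subset (see Jech (2003), Chapter 25). It is universally measurable and its compact subsets are countable, so it is null for every nonatomic distribution. The map $(x,A)\mapsto D_{x,A}$ is Borel and injective, and hence a Borel isomorphism onto a Borel set. Thus $\mathcal D_X$ is coanalytic, which proves (b).

For (c), let $\mathcal D'$ be Type I-error free, and consider the following game of perfect information. In each period the forecaster names a prediction with rational coordinates, and then nature names a state. The forecaster wins if the record passes $\mathcal D'$. The winning set is projective when $\mathcal D'$ is, so the game is determined under either hypothesis. A winning strategy of the forecaster yields a manipulating forecast. It remains to rule out a winning strategy $\tau$ of nature.

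Given $\tau$, we construct a forecast $\pi$. Along the way we attach to each history of positive $\pi$-probability rational predictions against which $\tau$ produces that history. Suppose that this has been done for $\omega^n$. Let $A_i$ be the closure of the set of rational predictions to which $\tau$ now replies $i$. These sets cover $\Delta$. Let $\pi(\cdot|\omega^n)$ be the point $x$ of Lemma 1. For each $i$ with $x(i)>0$, attach to $(\omega^n,i)$ a rational $p_{n+1}$, within $1/(n+1)$ of $x$, to which $\tau$ replies $i$. After histories of probability zero define $\pi$ arbitrarily.

For $\pi$-almost every $\omega$ the attached record follows $\tau$, and so fails $\mathcal D'$. By Remark 1, $\pi$ fails $\mathcal D'$ at the same $\omega$. This contradicts the assumption on $\mathcal D'$. ∎

### 10.2 Averaging a Random Forecast

Calibration scores are bounded and linear in the predictions. Hence, if a random forecast passes a set of rules almost surely at every sequence, its mean manipulates the set. Together with Vovk (2009) and Vovk and Shafer (2005), this observation offers another route to Corollary 2.

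Theorem 1 is not a purification result of this kind. Consider the convex test that accepts only when $p_1(\omega_1)=0$. A forecaster who predicts a uniformly drawn state with certainty is rejected with probability $1/m$ at every sequence. Yet every deterministic forecast is rejected somewhere.

### 10.3 Rules That Depend on Previous Predictions

Lehrer observes that his theorem survives when the rules may depend on past predictions. His conjecture does not. For $q\in\Delta^\infty$, let $D_q$ be idle once a past prediction has differed from the corresponding term of $q$. Until then, in period $t$ it checks $\{a\}$ if $q_t(a)\le\frac12$, and $\Omega\setminus\{a\}$ otherwise.

At a record $(p,\omega)$ every rule other than $D_p$ is eventually idle, so failing the family is a Borel event. The truth passes almost surely, by the strong law for bounded martingale differences. But every forecast fails at a sequence that always falls in the event checked by $D_p$, since there $g_t\ge\frac12$ for all $t$.

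### 10.4 Manipulable Sets That Reject the Truth

In Theorem 2, density cannot be weakened to existence. Consider the analytic set of rules that check $\{a\}$ on a sequence of disjoint time intervals whose lengths tend to infinity, and are otherwise idle. The forecast that predicts yesterday's state with certainty manipulates this set, because its errors telescope within each interval. Independent uniform states, however, almost surely contain arbitrarily long runs of $a$, so their true forecast fails.

Two questions remain. Is there a combinatorial description of all manipulable analytic sets of rules? And can $\varepsilon$ be removed from Theorem 1(a) when $0<\alpha<\frac12$?
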